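# Simulating FOND Problems with QNPs: Exponentially Many Variables or Extra Decisions

Claude

*Autonomous unpublished manuscript*

## Abstract

Qualitative numerical problems (QNPs) and fully observable non-deterministic (FOND) problems both admit plans with loops, but they justify the loops differently. Bonet and Geffner (2020) related the two models by polynomial reductions, one of which is meant to turn a FOND problem into a QNP with the same policies. We show that this reduction can map a solvable problem into an unsolvable one, and that no polynomial reduction of its kind exists. We consider QNPs that simulate a FOND problem step by step, admit all of its strong cyclic policies, and admit only correct controllers. For a FOND problem with $n+3$ atoms and $n+3$ actions, every such QNP satisfies $b+k\log_2 k+\alpha\ge 2^n-1$. Here $b$ and $k$ count the boolean and numerical variables, and $\alpha$ counts the bits of extra decisions made by the planner along a shortest path to the goal. The bound is unconditional, and for this problem every division of $2^n$ among the three terms is attained up to $o(2^n)$. In particular, without extra decisions the least number of variables is $(1+o(1))2^n/n$. If the planner may name a preferred outcome for each action, two numerical variables suffice for all FOND problems. This repairs the reduction, and the EXP-completeness of QNP planning stands.

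## 1. Introduction

A qualitative numerical problem (QNP) is a planning problem in which actions raise and lower non-negative quantities by unknown amounts (Srivastava et al., 2011). A loop in a QNP policy is acceptable when it consumes some quantity that it never replenishes. In strong cyclic planning for fully observable non-deterministic (FOND) problems, a loop is acceptable when the goal remains reachable from it (Cimatti et al., 2003).

Bonet and Geffner (2020) give a polynomial translation in each direction and conclude that the two models are equally expressive. Their translation $T$, from QNPs to FOND problems, gives the planner new decisions, as it must manage a stack of variables. Their translation $R$, from FOND problems to QNPs, promises more. All of its auxiliary actions are forced, and the solutions of $R(P)$ are stated to correspond exactly to the strong cyclic policies of $P$. If this were so, fairness could be replaced by a few numerical variables without changing what the planner has to decide.

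We show that this is impossible. The translation $R$ already fails on the problem of tossing a coin until two heads appear in a row. More importantly, the failure extends to all QNPs of polynomial size that simulate the FOND problem without new decisions, however they are constructed.

A simulation can draw on three resources: $b$ boolean variables, $k$ numerical variables, and *advice*, meaning choices of the planner that have no counterpart in the original problem. We define a FOND problem $L_n$ with $n+3$ atoms, a combination lock with $2^n$ positions. Every sound and complete simulation of $L_n$ that takes at most $\alpha$ bits of advice per pass through the lock satisfies

$$b+k\log k+\alpha\ \ge\ 2^n-1. \tag{1}$$

Logarithms are in base 2, and $0\log0=0$. We also show that (1) gives the entire trade-off for $L_n$, up to $o(2^n)$. Thus a simulation of polynomial size needs nearly one bit of advice per non-deterministic step, and a simulation without advice needs about $2^n/n$ variables.

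The bound is about simulations. It does not apply to arbitrary reductions between the decision problems, which remain EXP-complete. We indeed give a simple replacement for $R$ that uses advice. In the other direction, standard techniques remove the new decisions from $T$ at polynomial cost. When new decisions are not allowed, it is therefore FOND planning that is exponentially more succinct.

We begin with the two models and the counterexample to $R$. We then define simulations, prove the lower bound, and present two general reductions and the construction that matches the bound. Variations and related work come last.

## 2. FOND Planning and QNPs

A FOND problem $P=\langle F,I,O,G\rangle$ consists of atoms, an initial state, actions, and a goal. An action $a=\langle Pre(a);E_1\mid\cdots\mid E_{m_a}\rangle$ has a precondition and an explicit list of outcomes, all of them sets of literals. We write $F(a,s)$ for the set of possible successors of state $s$ under $a$.

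Trajectories stop at the first goal state, and only states reachable from the initial state are considered. A policy is a partial map $\pi$ from states to actions. It *solves* $P$, or is *strong cyclic*, if from every state reached by $\pi$ some $\pi$-trajectory leads to the goal.

A QNP $Q=\langle F,V,I,O,G\rangle$ has in addition a set $V$ of numerical variables. Its boolean effects are deterministic. A variable $X\in V$ is tested by $X=0$ and $X>0$, and is changed by the effects $X{\uparrow}$ and $X{\downarrow}$. The latter requires the precondition $X>0$, and no action has both.

QNP policies depend only on the *boolean state*, the truth values of the atoms and of the conditions $X=0$. We work with boolean states throughout. An increment then yields $X>0$, while after a decrement the environment chooses between $X>0$ and $X=0$. The resulting FOND problem is the direct translation $T_D(Q)$. An infinite trajectory is *terminating* if some variable is decremented infinitely often and incremented finitely often in it.

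**Theorem 1** (Srivastava et al., 2011; Bonet & Geffner, 2020, Theorem 15). *A policy $\sigma$ solves $Q$ iff it is strong cyclic for $T_D(Q)$ and all of its infinite trajectories are terminating.*

We use this in an equivalent form: $\sigma$ solves $Q$ iff *every maximal $\sigma$-trajectory either reaches the goal or is infinite and terminating*. To see that this condition implies strong cyclicity, start in any state reached by $\sigma$ and let every decrement produce zero. Any two decrements of a variable are then separated by an increment. The trajectory cannot be infinite and terminating, so it reaches the goal.

## 3. A Counterexample to the Reduction $R$

The QNP $R(P)$ of Bonet and Geffner (2020, Definition 18) replaces each non-deterministic action $a$ by a forced sequence of actions. The sequence increments a variable $X$, and the actions $Spin$, $Next$ and $Loop$ decrement it until it is zero. The moment at which this happens selects an outcome $i$. The action $Prep(a,i)$ then increments a variable $Y_{a,i}$ and decrements every $Y_{a,j}$ with $j\ne i$, and $Exit(a,i)$ applies the outcome. If some $Y_{a,j}$ becomes zero, an action $Fin$ achieves the goal directly. Their Theorem 19 states that $P$ is solvable iff $R(P)$ is.

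**Theorem 2.** *There is a solvable FOND problem $P$ with four atoms and four actions such that $R(P)$ has no solution.*

*Proof.* The atoms $heads$, $tails$, $one$ and $won$ are initially false, and the goal is $won$. The actions are:

- $Toss=\langle \neg heads,\neg tails;\ heads\mid tails\rangle$,
- $Count=\langle heads,\neg one;\ \neg heads, one\rangle$,
- $Win=\langle heads, one;\ won\rangle$,
- $Reset=\langle tails;\ \neg tails,\neg one\rangle$.

Exactly one action applies in each non-goal state. The resulting policy solves $P$, since two consecutive heads lead to the goal. In $R(P)$, consider the sequence

$$\begin{aligned}&Toss,\ Spin,\ Prep(Toss,1),\ Exit(Toss,1),\ Count,\\ &Toss,\ Spin,\ Next(Toss,1),\ Prep(Toss,2),\ Exit(Toss,2),\ Reset.\end{aligned}$$

Let $X$ become zero at the first $Spin$ and at $Next$, and let the $Y$ variables stay positive. Each action is then the only one applicable, and the sequence returns to the initial boolean state. It decrements $X$, $Y_{Toss,1}$ and $Y_{Toss,2}$, and it increments all three. Repeating it gives a non-terminating trajectory that every strong cyclic policy admits. By Theorem 1, $R(P)$ has no solution. ∎

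The variables $Y_{a,i}$ ensure that every outcome of a recurring action recurs somewhere. The published proof infers that the trajectory is fair, but fairness requires every outcome to recur *in each state* where the action recurs. One might hope to close this gap with better bookkeeping. To rule this out, we need a definition that covers all such attempts.

## 4. Simulations

As in $R(P)$, some states of the QNP stand for states of $P$ and the others are used for auxiliary work. We place no restriction on that work.

**Definition 3 (Simulation).** *A simulation of a FOND problem $P$ is a QNP $Q$ together with:*

- *a set of* normal *states that includes the initial state,*
- *a map $h$ from normal states to states of $P$, and*
- *for each non-goal normal state $q$ and each action applicable in $q$, a* label, *which is an action of $P$ applicable in $h(q)$.*

*We say that $q$ lies* over *$h(q)$, and require that:*

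1. *the initial state of $Q$ lies over that of $P$, and a normal state $q$ is a goal iff $h(q)$ is;*
2. *if a trajectory leaves a normal state $q$ by an action labeled $a$, its next normal state, if any, lies over a state in $F(a,h(q))$.*

A policy $\sigma$ for $Q$ *follows* a policy $\pi$ for $P$ if $\sigma(q)$ has label $\pi(h(q))$ in every non-goal normal state $q$ reached by $\sigma$.

**Definition 4 (Soundness and Completeness).** *A simulation is* complete *if every solution of $P$ is followed by some solution of $Q$. It is* sound *if for every solution $\sigma$ of $Q$ and every non-goal normal state $q$ reached by $\sigma$, with $a$ the label of $\sigma(q)$:*

1. *for each $s'\in F(a,h(q))$, some $\sigma$-trajectory from $q$ has its next normal state over $s'$;*
2. *some $\sigma$-trajectory from $q$ reaches a normal goal state.*

Soundness makes $\sigma$ a strong cyclic controller for $P$. The controller keeps a normal state in memory. On observing $s'$, it moves to a next normal state over $s'$ that is closest under $\sigma$ to a normal goal state.

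It remains to measure the decisions that $Q$ adds. Call an applicable action *live* in $q$ if some trajectory that leaves $q$ by this action goes on to reach a normal state. Actions such as $Fin$, which abandon the simulation, are not live.

**Definition 5 (Advice).** *Let $a$ be live in $q$. If $q$ is normal, $d(q,a)$ is the number of actions live in $q$ that have the same label as $a$. Otherwise, it is the number of all actions live in $q$. The* advice *of a trajectory $q_0,a_0,\ldots,q_m$ that ends in a normal state is $\sum_{t<m}\log d(q_t,a_t)$. A simulation is* advice-free *if $d(q,a)=1$ for all such $q$ and $a$.*

**Example.** The QNP $R(P)$ is an advice-free simulation of $P$. Its normal states are those in which no auxiliary sequence is running and all the $Y_{a,i}$ are positive. Theorem 2 shows that it need not be complete. ∎

## 5. The Lower Bound

### 5.1 The Lock

Let $n\ge1$ and $N=2^n$. In the following problem, the environment proposes the digits of a combination and the planner decides which ones are correct.

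**Definition 6 (Lock).** *The FOND problem $L_n$ has states $i\in[0,N]$, called positions, and states $(i,c)$ for $i<N$ and $c\in\{0,1\}$. The initial state is $0$ and the goal is $N$. In state $i<N$, the action $Toss$ leads to $(i,0)$ or $(i,1)$. In state $(i,c)$, the action $Accept$ leads to $i+1$ and the action $Reject$ leads to $0$.*

The problem is written with $n$ atoms for a binary counter, two for the coin, and one for the goal. $Accept$ stands for $n+1$ STRIPS actions, one per length of the carry, of which exactly one applies in a state $(i,c)$. There are thus $n+3$ atoms and $n+3$ actions.

The solutions of $L_n$ are the policies that choose an applicable action in every non-goal state and accept at least one coin at each position. For $w\in\{0,1\}^N$, let $\pi_w$ be the solution that accepts in $(i,c)$ iff $c=w_i$.

Fix a simulation of $L_n$. An action is *final* in a normal state over $(N-1,c)$ if its label is $Accept$. A *pass* is a trajectory from a normal state over $0$ to a normal state over some $(N-1,c)$ in which no action is labeled $Reject$.

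### 5.2 Lists of Variables

The environment needs limited memory to keep a trajectory non-terminating. The tool for showing this is the index appearance record (Safra, 1992; Buhrke et al., 1996), which we recall with a proof.

Keep the $k$ numerical variables in a list $\lambda$, starting from a fixed order. After each action, move the variables that it increments to the end of the list, keeping their relative order. To define the *priority* of the step, let $p$ be the first place in the list, before the update, whose variable is changed by the action. The priority is $2p-1$ if this variable is incremented, $2p$ if it is decremented, and $2k+1$ if no variable is changed.

**Theorem 7.** *An infinite trajectory is terminating iff the least priority that occurs infinitely often in it is even.*

*Proof.* Suppose that $u$ variables are incremented finitely often. From some point on, they occupy the first $u$ places in a fixed order and are never incremented.

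If the trajectory is terminating, let $p\le u$ be the first of these places whose variable is decremented infinitely often. The least recurring priority is $2p$.

Otherwise, the first $u$ variables are eventually never changed, so all later priorities are at least $2u+1$. If $u=k$, they equal $2u+1$. If $u<k$, whichever variable holds place $u+1$ stays there until its next increment, which does occur and has priority $2u+1$. In both cases the least recurring priority is odd. ∎

We also use two classical facts about two-player turn-based games on finite graphs.

- In a *parity game*, the winner of an infinite play is given by the parity of the least recurring priority. From each vertex, one of the players has a memoryless winning strategy (Emerson & Jutla, 1991; Zielonka, 1998).
- A *Rabin objective* is a list of pairs of vertex sets. It is met if, for some pair, the play visits the first set infinitely often and the second finitely often. A player who can enforce a Rabin objective can do so with a memoryless strategy (Klarlund, 1994; Zielonka, 1998).

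Both facts extend to games with terminal vertices, which can be replaced by winning or losing self-loops.

### 5.3 The Bound

We prove the bound under assumptions weaker than soundness and completeness. The idea is to obtain one strategy for the environment that opens the lock against every $\pi_w$. When its last attempt begins, this strategy must already hold the combination, except for what it is told on the way.

**Theorem 8 (Lower Bound).** *Let $Q$ be a simulation of $L_n$ with $b$ boolean and $k$ numerical variables, in which every pass has advice at most $\alpha$. Let $W\subseteq\{0,1\}^N$ be non-empty, and assume that:*

- *(a) for each $w\in W$, some solution of $Q$ follows $\pi_w$;*
- *(b) every solution of $Q$ applies a final action on at least one of its trajectories.*

*Then $b+k\log k+\alpha\ge\log|W|-1$. In particular, (1) holds if $Q$ is sound and complete.*

*Proof.* Consider the following game on the boolean states of $Q$, played from the initial state. The planner chooses applicable actions and the environment chooses their outcomes. The planner loses as soon as it applies a final action, or when it is in a non-goal state with no applicable action. Otherwise, it wins iff the play reaches a goal state of $Q$ or is infinite and terminating.

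*The environment wins.* The planner has a Rabin objective, with one pair for the decrements and increments of each variable. If it could win, it could do so with a memoryless strategy. By Theorem 1, this strategy would be a solution of $Q$ that never applies a final action, contrary to (b).

Now add the list $\lambda$ to the state, and call $(q,\lambda)$ a *configuration*. By Theorem 7, the game on configurations is a parity game. The planner cannot win it either, because the list is determined by the history. The environment therefore has a winning strategy $e$ whose choice depends only on the current configuration and the action just applied.

*The strategy $e$ opens every lock.* For $w\in W$, let $\sigma_w$ be a solution that follows $\pi_w$, and let it play against $e$. As $\sigma_w$ is a solution, the play neither gets stuck nor is infinite and non-terminating. As $e$ wins, the play must end with a final action.

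Let $\tau_w$ be the part of the play from its last normal state over $0$ to the state where the final action is applied. Let $\gamma_w$ be the configuration in which $\tau_w$ begins. The first normal state after an action labeled $Reject$ lies over $0$, so $\tau_w$ contains no such action and is a pass. Since $\sigma_w$ follows $\pi_w$, the normal states of $\tau_w$ lie over

$$0,\ (0,w_0),\ 1,\ (1,w_1),\ \ldots,\ N-1,\ (N-1,w_{N-1}).$$

Thus $\tau_w$ determines $w$.

*Few passes begin in each configuration.* Fix a configuration $\gamma$ whose state is normal and lies over $0$, and generate a random trajectory from it with outcomes chosen by $e$. In a non-normal state, choose uniformly among the live actions. In a normal state over $i$, choose uniformly among the live actions labeled $Toss$, and in one over $(i,c)$, among those labeled $Accept$. Stop in the first normal state over some $(N-1,c)$, or when there is no action to choose.

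A pass from $\gamma$ that agrees with $e$ is generated with probability $\prod_t 1/d(q_t,a_t)\ge2^{-\alpha}$. Distinct passes are disjoint events. Hence at most $2^\alpha$ words $w$ have $\gamma_w=\gamma$.

There are at most $2^{b+k}k!$ configurations, so

$$|W|\ \le\ 2^{b+k}\,k!\,2^{\alpha}.$$

Finally, $2^kk!\le2k^k$. Indeed, the ratio $2^kk!/k^k$ is $1$ for $k=0$ and $2$ for $k=1$, and in going from $k\ge1$ to $k+1$ it is multiplied by $2/(1+1/k)^k\le1$. Taking logarithms gives the bound. For $W=\{0,1\}^N$, completeness implies (a) and soundness implies (b). ∎

The proof assumes nothing about the number of actions of $Q$, the length of its auxiliary computations, or the time needed to construct it. It also shows how badly a small simulation fails. If a complete simulation violates (1), it has a solution that does not open the lock on *any* trajectory.

## 6. Two Reductions: FOND Problems into QNPs

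Theorem 8 leaves two options for a general simulation: to take advice, or to use exponentially many variables. Both can be realized with the device by which $R$ selects outcomes. We isolate this device first, as Section 7 needs it too.

### 6.1 Annotated Problems

An *annotated problem* $P'$ is a FOND problem whose outcomes also carry increments and decrements of variables from a set $V$, with no outcome both incrementing and decrementing the same variable. These variables are never tested and are not part of the state. Trajectories record the outcomes chosen. A policy is *winning* if each of its maximal trajectories reaches the goal or is infinite and terminating.

The QNP $Q(P')$ has the atoms and the goal $G$ of $P'$, the numerical variables $V\cup\{X\}$, and a register $r$ encoded in binary. The register holds either $idle$ or a pair $(a,j)$ with $1\le j\le m_a$. Initially the atoms are as in $P'$, $r=idle$, and all numerical variables are positive. Writing $V>0$ for the condition that all variables in $V$ are positive, the actions are:

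- $Start(a)=\langle Pre(a),\ r=idle,\ V>0,\ X>0;\ \ r:=(a,1),\ X{\downarrow}\rangle$,
- $Next(a,j)=\langle r=(a,j),\ X>0;\ \ r:=(a,j+1),\ X{\downarrow}\rangle$ for $j<m_a$,
- $Exit(a,j)=\langle r=(a,j),\ V>0;\ \ r:=idle,\ E_j,\ X{\uparrow}\rangle$, with the further precondition $X=0$ if $j<m_a$,
- $Fin(Y)=\langle Y=0;\ G\rangle$ for $Y\in V$.

Here $E_j$ includes the numerical effects of the outcome. The normal states are those with $r=idle$ and all numerical variables positive. We identify them with the states of $P'$, and $Start(a)$ with $a$.

**Theorem 9.** *The winning policies of $P'$ are the restrictions to normal states of the solutions of $Q(P')$. At most one action is live in each non-normal state.*

*Proof.* After $Start(a)$, exactly one action applies until some $Exit(a,j)$ is executed. This takes at most $m_a$ steps, and the environment can obtain any $j$. If the exit leaves a variable of $V$ at zero, then either the goal holds or only $Fin$ actions apply. These reach the goal and are not live. Otherwise, the exit leads to the normal state given by outcome $j$.

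The trajectories that keep $V$ positive thus correspond to those of $P'$, with the same effects on $V$. The infinite ones increment $X$ infinitely often, so $X$ has no bearing on termination. The claim follows from Theorem 1. ∎

Say that $P'$ *extends* a FOND problem $P$ if it adds atoms, keeps the goal and the initial values of the old atoms, and has only actions that are *copies* of actions of $P$. A copy of $a$ applies only where $a$ does, and its outcomes, restricted to the old atoms, yield exactly the successors that $a$ yields.

In this case $Q(P')$ is a simulation of $P$ that meets the first condition of soundness. Theorem 9 then gives three criteria:

- It is complete if every solution of $P$ is followed by a winning policy of $P'$.
- It is sound if every winning policy of $P'$ can reach the goal from every state that it reaches.
- Its only advice is the choice among applicable copies of the same action.

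### 6.2 Reduction with Advice

Extend $P$ with no new atoms and with $V=\{Y\}$. Each action $a$ gets $m_a$ copies $a^1,\ldots,a^{m_a}$. In the copy $a^i$, outcome $i$ is *preferred*, and every other outcome decrements $Y$. Let $H(P)$ be the resulting QNP. This adapts the gadget that Chatterjee et al. (2003) use to eliminate random vertices from games.

**Theorem 10 (Reduction FOND to QNP).** *$H(P)$ is a sound and complete simulation of $P$ with two numerical variables, computable in polynomial time. It is solvable iff $P$ is.*

*Proof.* Let $\pi$ solve $P$. In each state reached by $\pi$, prefer an outcome that begins a shortest $\pi$-trajectory to the goal. Preferred outcomes reduce the distance to the goal, so an infinite trajectory has infinitely many other outcomes. It is terminating because $Y$ is never incremented. The policy is thus winning.

Conversely, take a winning policy and a state that it reaches, and continue with preferred outcomes only. The resulting maximal trajectory has finitely many decrements, so it reaches the goal. Erasing the preferences therefore gives a solution of $P$. ∎

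The EXP-hardness argument of Bonet and Geffner goes through with $H$ in place of $R$. In $H(L_n)$, every pass has advice $N$, one bit per toss. By Theorem 8, no sound and complete simulation with polynomially many variables saves more than polynomially many of these $2^n$ bits.

### 6.3 Reduction without Advice

Advice can be avoided by spelling out fairness state by state, much as Aminof et al. (2020) do with Rabin pairs.

**Theorem 11.** *A FOND problem $P=\langle F,I,O,G\rangle$ with $M$ reachable states has a sound, complete and advice-free simulation with $M+1$ numerical and $O(|F|+\log|O|)$ boolean variables.*

*Proof.* Use a variable $Y_s$ for each state $s$, and one copy of $a$ for each state $s$ where $a$ applies, applicable only in $s$. Its outcome $s'\in F(a,s)$ increments $Y_{s'}$ and decrements $Y_{s''}$ for all other $s''\in F(a,s)$. We show that a policy $\pi$ is winning iff it solves $P$.

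Suppose that $\pi$ has an infinite non-terminating trajectory. Let $s$ recur in it, and let $s''\in F(\pi(s),s)$. Then $Y_{s''}$ is changed infinitely often, hence incremented infinitely often, so $s''$ recurs too. The recurrent states thus form a set closed under $\pi$ with no goal state, and $\pi$ does not solve $P$. Since solutions never get stuck, they are winning.

Suppose that $\pi$ does not solve $P$. Then it either gets stuck or reaches a closed, strongly connected set of non-goal states. In the second case, a trajectory that takes every transition of this set infinitely often is non-terminating. In both cases $\pi$ is not winning. ∎

## 7. Matching the Lower Bound

For the lock, Theorem 11 uses about $3N$ numerical variables, while (1) asks for only about $N/n$. We now show that the smaller number is right. The construction makes one numerical variable account for almost $n$ digits of the combination, through its place in an ordering of the variables. We combine it with memory and advice in order to obtain the whole trade-off.

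### 7.1 Extra Variables and Actions

Let $\ell=n-2\lceil\log n\rceil$, with $n$ large enough that $\ell\ge2$. Split the positions $0,\ldots,N-1$ into intervals $I_1,I_2,I_3$ of lengths $N_1,N_2,N_3$, where $\ell$ divides $N_3$. Split $I_3$ further into consecutive *blocks* $J_1,\ldots,J_{N_3/\ell}$ of length $\ell$.

The *key* of a solution $\pi$ of $L_n$ has digit $0$ at position $i$ if $\pi$ accepts in $(i,0)$, and digit $1$ otherwise. Thus $\pi$ accepts every digit of its key. Let $v_j(\pi)\in[0,2^\ell-1]$ be the number whose binary digits are those of the key on $J_j$.

The set $V$ contains a variable $A_j$ for each block, variables $B_1,\ldots,B_{2^\ell-1}$ that serve as a common scale, and a variable $Z$. A solution $\pi$ assigns *heights* to the variables other than $Z$:

$$ht_\pi(A_j)=v_j(\pi),\qquad ht_\pi(B_t)=t-\tfrac12.$$

A *claim* is a pair $(U,U')$ of distinct variables other than $Z$. It is *true* for $\pi$ if $ht_\pi(U)>ht_\pi(U')$.

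A *fact* is a triple $(i,c,a)$ with $i\in I_3$, $c\in\{0,1\}$ and $a\in\{Accept,Reject\}$. A solution *agrees* with it if it chooses $a$ in $(i,c)$. A *record* is a possibly empty set of facts whose positions lie in a single block. It *supports* a claim if the claim is true for every solution that agrees with all of its facts. A record with which no solution agrees is *inconsistent*, and supports all claims.

The annotated problem $L^*$ extends $L_n$ with a set $K\subseteq I_1$, a bit $p$, and a record $\rho$. Initially $K$ and $\rho$ are empty and $p=0$. In each state there is one copy of each applicable action of $L_n$, with the following changes.

1. **Memory.** For $i\in I_1$, rejecting in $(i,0)$ adds $i$ to $K$. Rejecting in $(i,1)$ is not allowed when $i\in K$.
2. **Advice.** For $i\in I_2$, there are two copies of $Toss$, which set $p$ to $0$ and $1$ respectively. Rejecting in $(i,p)$ is not allowed.
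3. **Records and claims.** Applying $a$ in $(i,c)$ with $i\in I_3$ produces the fact $(i,c,a)$. At every step of $L^*$, the outcome consists of a successor in $L_n$, a new record $\rho'$, and an annotation. The record $\rho'$ can be any record made of facts from $\rho$ and the fact just produced, if any. The annotation can be either
   - $Z{\downarrow}$, in which case no claim is made, or
   - $U{\downarrow},U'{\uparrow},Z{\uparrow}$, which makes a claim $(U,U')$ supported by $\rho'$.

The environment thus chooses what to remember and what to claim. To keep a trajectory non-terminating, it has to go on making claims.

### 7.2 Completeness

**Theorem 12 (Completeness).** *Every solution $\pi$ of $L_n$ is followed by a winning policy of $L^*$.*

*Proof.* Choose the actions of $\pi$, and at positions in $I_2$ set $p$ to the digit of the key. These actions are always allowed. Indeed, $\pi$ accepts the digits of its key, and if $i\in K$ then $\pi$ rejects in $(i,0)$ and so accepts in $(i,1)$. Moreover, $\pi$ agrees with every fact produced, so every claim made is true for $\pi$.

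Consider an infinite trajectory. If it makes finitely many claims, $Z$ shows that it is terminating. Otherwise, let $U$ have maximum height among the variables that occur in claims infinitely often. From some point on, only such variables occur in claims. Then $U$ cannot be the second component of a claim, since the first would be higher. So $U$ is decremented infinitely often and incremented finitely often. ∎

### 7.3 Soundness

For soundness, the environment reads an ordering of the variables as a guess of the combination. A planner that keeps the lock closed must refute each guess, and each refutation supports a claim that contradicts the ordering.

**Theorem 13 (Soundness).** *A winning policy $\sigma$ of $L^*$ can reach the goal from every state that it reaches.*

*Proof.* Suppose that $\sigma$ reaches a state $x$ from which it cannot reach the goal. Since $\sigma$ is winning, it never gets stuck. All maximal $\sigma$-trajectories from $x$ are therefore infinite and contain infinitely many rejections. We construct one that is non-terminating.

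Keep the variables $A_j$ and $B_t$ in a list $\lambda$, moving a variable to the end when it is incremented. Call a claim $(U,U')$ *inverted* if $U'$ precedes $U$ in $\lambda$. A *round* is a finite $\sigma$-trajectory whose last step makes an inverted claim and whose other steps make no claim.

It suffices to show that a round exists for every list and every state reachable by $\sigma$ from $x$. For then we can concatenate infinitely many rounds. In the resulting trajectory, $Z$ is incremented infinitely often. Let $U$ be another variable that is incremented only finitely often. Once its increments have ceased, no variable moves ahead of $U$, and each decrement of $U$ moves one of its predecessors behind it. So $U$ is decremented finitely often. The trajectory is non-terminating, which contradicts that $\sigma$ is winning.

We now construct a round. If $B_t$ precedes $B_{t+1}$ for some $t$, the claim $(B_{t+1},B_t)$ is inverted and supported by every record, and one step suffices. Otherwise, the scale appears in the order $B_{2^\ell-1},\ldots,B_1$. For each block $J_j$ there is then a number $u_j\in[0,2^\ell-1]$ such that

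$$A_j\text{ precedes }B_t\quad\text{iff}\quad t\le u_j. \tag{2}$$

Continue the trajectory, making no claims, until it is at position $0$ with an empty record. From then on, at most one block is *in focus*, and at first none is. The environment chooses the coin at position $i$ as follows:

- if $i\in I_1$, it chooses $1$ if $i\in K$, and $0$ otherwise;
- if $i\in I_2$, it chooses the value just given to $p$;
- if $i$ is in a block $J_j$ that is not in focus, it chooses the digit of $u_j$ for $i$;
- if $i$ is in the block in focus, it chooses $1$ if $(i,0,Reject)\in\rho$, and $0$ otherwise.

It keeps all facts produced in the block in focus and drops the others, with one exception. After a rejection in a block that is not in focus, that block becomes the focus and the record is replaced by this single fact. The process stops when the record becomes inconsistent, or when a coin is accepted at the last position of the block in focus.

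The process does stop, because it allows only finitely many rejections:

- A rejection in $I_1$ enlarges $K$, and none occurs in $I_2$.
- The trajectory never goes beyond the block in focus. Hence, once there is a focus, a rejection in another block moves it to an earlier block.
- A rejection in the block in focus either adds a new fact $(i,0,Reject)$, or records that both coins are rejected at $i$, which is inconsistent.

It remains to find an inverted claim supported by the final record, which can then be made in the last step. If the record is inconsistent, any inverted claim will do, and one exists since the list has at least two variables.

Otherwise, let $J_j$ be the focus, and let $v$ be the number formed by the coins just accepted in $J_j$. For each digit $0$ of $v$, the record contains $(i,0,Accept)$. For each digit $1$, it contains $(i,0,Reject)$ and $(i,1,Accept)$. So $v_j(\pi)=v$ for every solution $\pi$ that agrees with the record. The record also contains the rejection of a digit of $u_j$ that put $J_j$ in focus. As it is consistent, $v\ne u_j$.

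If $v>u_j$, the claim $(A_j,B_v)$ is supported, and it is inverted by (2). If $v<u_j$, the same holds for $(B_{v+1},A_j)$. ∎

### 7.4 The Trade-off

**Theorem 14 (Trade-off).** *For all sufficiently large $n$ and all non-negative integers with $N_1+N_2+N_3=2^n$, the lock $L_n$ has a sound and complete simulation with advice at most $N_2$ on every pass, and with*

$$b\le N_1+O(n),\qquad k\le \frac{N_3}{n-2\lceil\log n\rceil}+\frac{2^n}{n^2}+1.$$

*In particular, $k\log k\le N_3+O(2^n\log n/n)$. The simulation is advice-free if $N_2=0$.*

*Proof.* Move fewer than $\ell$ units from $N_3$ to $N_1$ so that $\ell$ divides $N_3$, and take $Q(L^*)$. It is sound and complete by Theorems 9, 12 and 13. Its only advice is one bit for each toss in $I_2$. Counting $Z$ and $X$, it has $N_3/\ell+2^\ell+1$ numerical variables, and $2^\ell\le2^n/n^2$. The bound on $k\log k$ follows from $\log k\le n$.

The set $K$ takes $N_1$ atoms. The state of $L_n$, the bit $p$ and the record take $O(n)$ atoms, since a block has $4\ell$ facts. A step reads or writes at most one atom of $K$, determined by the position. So $L^*$ can be written with at most two STRIPS actions for each value of the other $O(n)$ atoms. Each has $2^{O(n)}$ outcomes, so the register $r$ also takes $O(n)$ atoms. ∎

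**Theorem 15.** *The least number of variables, boolean and numerical together, in a sound, complete and advice-free simulation of $L_n$ is $(1+o(1))\,2^n/n$.*

*Proof.* The upper bound is Theorem 14 with $N_3=2^n$. For the lower bound, we may assume that $k\le2^n$. Theorem 8 with $\alpha=0$ then gives $n(b+k)\ge b+k\log k\ge2^n-1$. ∎

## 8. Extensions and Variations

Most of the policies $\pi_w$ have no short description, but the obstacle does not disappear for those that do. Let $W$ consist of the words with exactly $m\ge1$ ones. Each corresponding policy is given by a default rule and a list of $m$ exceptional positions. Since $|W|\ge(N/m)^m$, Theorem 8 yields $b+k\log k+\alpha\ge m(n-\log m)-1$. Thus no sound advice-free simulation of fixed polynomial size can admit the policies of every polynomial size.

The lower bound can also be stated in terms of plan existence alone. For a set $D$ of state-action pairs of $P$, let $P-D$ be the model in which these pairs are forbidden. For a simulation $Q$, let $Q-D$ forbid the actions labeled $a$ in the normal states over $s$, for all $(s,a)\in D$. A translation such as $R$, which copies preconditions without inspecting them, is meant to remain correct under such restrictions.

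**Theorem 16.** *Let $Q$ be a simulation of $L_n$, with $b$, $k$ and $\alpha$ as in Theorem 8. If for every $D$ the model $Q-D$ is solvable iff $L_n-D$ is, then (1) holds.*

*Proof.* Let $D$ contain the pairs that disagree with $\pi_w$. Then $L_n-D$ is solvable, and a solution of $Q-D$ is a solution of $Q$ that follows $\pi_w$. This gives (a). Next let $D$ forbid $Accept$ in $(N-1,0)$ and $(N-1,1)$. Then $L_n-D$ is unsolvable, and so is $Q-D$. This gives (b). ∎

Finally, there is no such obstacle in the opposite direction. The stack that the planner manages in $T$ can be replaced by the list of Section 5.2, which is updated deterministically. The construction combines the index appearance record with the counters of Bernet et al. (2002). It involves no new technique, and we include it to establish the asymmetry.

Let $Q$ have $b$ boolean and $k$ numerical variables, and let $Max=2^{b+k}k!$. The FOND model $T'(Q)$ adds to $T_D(Q)$ the list $\lambda$ and a counter $c_p\in[0,Max]$, initially zero, for each odd priority $p$. A step of priority $p$ resets all counters $c_{p'}$ with $p'>p$. If $p$ is odd, the step also increments $c_p$, and is not allowed when $c_p=Max$.

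These components take polynomially many bits and are updated in polynomial time. They can therefore be expressed in a FOND problem of polynomial size by forced, deterministic auxiliary actions.

**Theorem 17.** *Every solution of $Q$ is a strong cyclic policy of $T'(Q)$ that ignores the added components. Every strong cyclic policy of $T'(Q)$ is a controller that solves $Q$.*

*Proof.* Let $\sigma$ solve $Q$, and suppose that one of its trajectories attempts to increment $c_p$ beyond $Max$. The trajectory then has a segment with $Max+1$ steps of priority $p$ and none of smaller priority. Two of these steps begin in the same configuration $(q,\lambda)$. Repeating the cycle between them gives a $\sigma$-trajectory in $Q$ whose least recurring priority is odd, contrary to Theorems 1 and 7. So no action of $\sigma$ is ever disallowed, and $\sigma$ remains strong cyclic.

Conversely, the least recurring priority $p$ of an infinite trajectory of $T'(Q)$ is even. Otherwise $c_p$ would be incremented infinitely often and reset finitely often. All infinite trajectories of a strong cyclic policy are thus terminating, and its maximal finite trajectories reach the goal. ∎

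## 9. Related Work

The closest work is that of Bonet and Geffner (2020). Our normal states and the selection of outcomes in Section 6.1 come from their translation $R$. Rodriguez et al. (2021), who cite the reductions in both directions, introduce FOND$^+$ planning, which contains strong cyclic and QNP planning with their solutions unchanged. Theorem 8 shows that this generality cannot be recovered inside QNPs by small advice-free simulations. Comparing planning languages through translations that preserve more than solvability follows Nebel (2000), whose criterion is plan size.

It is known that strong cyclic planning calls for fairness in each state. D'Ippolito et al. (2018) characterize this assumption and study how to encode it succinctly for reactive synthesis. Aminof et al. (2020) express it with one Rabin pair per transition, and Banerjee et al. (2023) avoid such pairs by changing the game-solving algorithm. Hausmann et al. (2023) show that a player who must itself behave fairly can need exponential memory. Our bound differs in that the QNP is not required to express fairness. It may treat individual trajectories in any way, provided that its solutions are right. We know of no earlier lower bound for such translations.

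Several ingredients come from elsewhere. Completeness is akin to the permissiveness of Bernet et al. (2002), where one strategy subsumes all memoryless winning strategies of a parity game. The factorial bound on the memory needed against a Rabin objective is classical (Dziembowski et al., 1997). The use of $k$ Rabin pairs to encode an ordering appears in the running-time lower bound of Casares et al. (2024). There the player states the ordering through its moves, whereas in Section 7 it must be inferred from the planner's behavior.

Combination locks go back to Moore (1956), and underlie memory lower bounds for exploring directed graphs (Fraigniaud & Ilcinkas, 2004). The counting step of Theorem 8 is of this kind. What the proof adds is that any correct simulation contains such an explorer. Lastly, preferred outcomes resemble the primary effects of fault-tolerant planning (Jensen et al., 2004), except that here the planner chooses them.

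## 10. Conclusions

FOND problems and QNPs have the same complexity, but they are not interchangeable as languages for describing policies. Termination can be compiled into FOND planning at polynomial cost without new decisions. A sound and complete simulation of a FOND problem by a QNP requires, in the worst case, either new decisions or exponentially many variables. For the lock we have determined the trade-off up to lower-order terms.

One quantitative question remains. For advice-free simulations of arbitrary problems with $n$ atoms and polynomially many actions, our results place the worst-case number of variables between $\Omega(2^n/n)$ and $O(2^n)$. We do not know whether the factor of $n$ saved for the lock can be saved for every problem.
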